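# Sharp Population Thresholds for MIMIC on a Function with Exponentially Many Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate estimation-of-distribution algorithms learn the dependencies of a problem from their own samples. Doerr and Krejca observed experimentally that the bivariate algorithm MIMIC thereby builds a model of all $2^{n/2}$ optima of the function EqualBlocksOneMax.

We analyze the unmodified algorithm rigorously and determine the population size at which this learning sets in. Let MIMIC select $\mu\sim\kappa\,n\ln(n)/\iota^2$ individuals per iteration, where $\iota$ is the selection intensity. For $\kappa>1$, it learns almost all dependencies in $\Theta(\sqrt n)$ iterations. For $\kappa<1$, it misses a constant fraction of them for $\Omega(\sqrt n\log n)$ iterations, and this fraction is arbitrarily close to one for $\kappa\le 1/2$. A second sharp threshold, $\kappa=4$, decides whether every learned structure is correct. Above it, if less than a $1/e$ fraction of the samples is selected, MIMIC finds an optimum after $(\frac{\pi}{2}+o(1))\sqrt{n/2}/\iota$ iterations. Its model then gives every optimum a probability of $2^{-n/2\pm o(n)}$. The parameters of Doerr and Krejca correspond to $\kappa\approx4.07$.

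## 1 Introduction

Estimation-of-distribution algorithms (EDAs) optimize by repeatedly fitting a probabilistic model to the best of their own samples. Their main promise is that the model discovers how the variables interact and thus describes many good solutions at once. Run time analysis, however, has concentrated on univariate EDAs, which cannot express interactions [10]. A multivariate EDA is much harder to analyze, since it chooses each structure from data generated by the previous one, errors included.

Doerr and Krejca [3] introduce EqualBlocksOneMax (EBOM) to test this promise. They prove that a univariate model that samples optima of EBOM with non-negligible probability is concentrated on a Hamming ball of logarithmic radius. For the bivariate EDA *mutual-information-maximizing input clustering* (MIMIC; [2]), their experiments indicate a nearly ideal model. They find their sample size $\lambda=\lfloor 12n\ln n\rfloor$ by a grid search.

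Lehre and Nguyen [11] study MIMIC on a deceptive function, also experimentally. The survey by Doerr and Neumann [4] names these two papers as the only work of the run time community on multivariate EDAs. Convergence results such as those of Zhang and Mühlenbein [17] assume an infinite population and a given factorization. We know of no published run time analysis of MIMIC.

Closest to our question are the population-sizing models of Pelikan, Sastry, and Goldberg [13] and of Yu et al. [16]. The latter compare the mutual information of dependent and independent variables and predict that accurate model building needs a population of order $n\log n$. These models rest on approximations and on the statistics of a single round of selection. They leave open whether a smaller population can learn the structure over many iterations, and whether a correct structure survives the run.

We answer both questions for MIMIC on EBOM. We prove the behavior reported by Doerr and Krejca for their own parameters, with the leading constant of the run time. We also locate two sharp thresholds for the population size. Below the lower one, further iterations do not make up for the missing samples on the time scale that otherwise suffices for the whole optimization.

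Two of our ingredients come from the univariate theory. The selection intensity and the sine-shaped progress curve appear in the approximate analysis of OneMax by Mühlenbein and Schlierkamp-Voosen [12]. Bounding genetic drift by martingale inequalities is standard; see Doerr and Zheng [5].

Section 2 defines the setting, Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

### 2.1 Notation

We write bits as $\pm1$ and use natural logarithms. Asymptotics refer to even $n\to\infty$ and are uniform over positions and iterations. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$. It holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-D})$ for a constant $D$ that can be made as large as needed.

### 2.2 EqualBlocksOneMax (EBOM)

Let $m=n/2$. Block $j\in[m]$ consists of the positions $2j-1$ and $2j$, and $i^*$ denotes the other position in the block of $i$. Let $y_j=x_{2j-1}x_{2j}$. Block $j$ is *incorrect* if $y_j=-1$, and $W(x)$ is the number of incorrect blocks. Then $\mathrm{EBOM}(x)=m-W(x)$, which has $2^m$ optima.

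### 2.3 Mutual-Information-Maximizing Input Clustering (MIMIC)

We use the algorithm exactly as in [3]. The model $P_0$ is uniform. Iteration $t=0,1,\dots$ has three steps.

1. Draw $\lambda$ independent samples from $P_t$, and let $S_t$ consist of the $\mu$ best.
2. Build a permutation $\pi_{t+1}$. Start with a position $k$ of least empirical entropy $h(k)$ in $S_t$. If $i$ is the latest position, append a remaining position $k$ of least empirical conditional entropy $h(k\mid i)$.
3. Let $P_{t+1}$ be the Markov chain along $\pi_{t+1}$ whose probabilities are the empirical conditional frequencies in $S_t$ (or $\frac12$ where undefined), restricted to the *borders* $[\frac1n,1-\frac1n]$.

Ties are broken uniformly at random. We view $S_t$ as a matrix with one row per individual. Let $T$ be the number of iterations until an optimum is sampled.

A block is *linked* at time $t\ge1$ if its positions are adjacent in $\pi_t$. As $P_0$ is uniform, we may regard all blocks as unlinked at time $0$. A permutation is *correct* if it links all blocks. The *ideal* model of [3] has a correct permutation and gives each optimum the probability $2^{-m}(1-\frac1n)^m$.

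## 3 Results

### 3.1 Algorithm Setup

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Throughout, we assume

$$\mu\ge n,\qquad \frac{\mu}{\lambda}\to\alpha\in(0,1),\qquad \frac{\iota^2\mu}{n\ln n}\to\kappa\in[0,\infty),\qquad\text{where }\iota=\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha}.$$

### 3.2 Run Time and Probabilistic Model

**Theorem 1.** *Let $\kappa>4$ and $\alpha<1/e$. Then w.h.p. the following hold.*

1. *$T=(\frac\pi2+o(1))\sqrt m/\iota$.*
2. *Up to time $n^{0.9}$, every learned permutation is correct, and no string is sampled twice.*
3. *From some time $(1+o(1))T$ up to time $n^{0.9}$, the model samples an optimum with probability exactly $(1-\frac1n)^m$, and each optimum has probability $2^{-m}\exp(\pm n^{1-\Omega(1)})$.*

The next two theorems show that learning almost all blocks has a sharp threshold at $\kappa=1$.

**Theorem 2.** *Let $\kappa>1$, let $s\in(0,\frac\pi2)$ be constant, and let $t=\lfloor s\sqrt m/\iota\rfloor$. Then w.h.p. all but $o(n)$ blocks satisfy $\mathrm E_{P_t}[y_j]=\sin s+o(1)$, and for all $x$,*

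$$P_t(x)=e^{\pm o(n)}\prod_{j\in[m]}\frac{1+y_j\sin s}{4}.$$

**Theorem 3.** *Let $\kappa<1$. For every $\delta>0$, there is a $c'>0$ such that w.h.p. at least*

$$\big(\min\{1,4(1-\kappa)^2\}-\delta\big)\,m$$

*blocks satisfy $\mathrm E_{P_t}[y_j]=o(1)$ for all $t\le c'\sqrt n\ln n$. Moreover, w.h.p. $T=\Omega(\sqrt n\log n)$.*

Last, the constant $4$ in Theorem 1 cannot be lowered.

**Theorem 4.** *If $\kappa<4$, then w.h.p. $\pi_1$ is not correct.*

### 3.3 Discussion

Doerr and Krejca use $\alpha=1/8$, for which $\iota\approx1.647$. The two thresholds then lie at $\lambda\approx2.95\,n\ln n$ and $\lambda\approx11.80\,n\ln n$. Their factor $12$ is thus the least integer to which Theorem 1 applies, and it yields $T\approx0.67\sqrt n$ asymptotically. Their search used $n\le200$ and a different success criterion, so the exact agreement may be partly coincidental.

Theorem 3 has the following cause. MIMIC minimizes $h(k\mid i)=h(k)-I(i;k)$, where $I$ is the empirical mutual information. While the frequencies of a block are very close to $\frac12$, its signal $I(i;i^*)$ loses against the best of many chance correlations. Once genetic drift has moved the frequencies away, the term $h(k)$ dominates the choice. The two frequencies perform roughly a planar random walk, which is unlikely to return in time.

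## 4 Theoretical Analyses

### 4.1 Tools

Let $L=\sqrt{2\ln(n)/\mu}$. Then $\iota/\sqrt m=(\sqrt\kappa+o(1))L$ and $n^{-1/2}=O(L)$. Besides the inequalities of Azuma, Bernstein, McDiarmid, and Efron–Stein (see [1]), we use two standard facts.

**(F1)** [9, 15] Let $Z$ be a sum of independent Bernoulli variables with variance $s^2$. Then $\Pr[Z=w]=O(1/s)$, and $s\Pr[Z=w]-\varphi((w-\mathrm EZ)/s)\to0$ uniformly as $s\to\infty$. The total variation distance of $Z$ from the Poisson law with the same mean is at most the sum of the squared success probabilities.

**(F2)** [6, 14] Let $u,v>0$ be constants. Let $Z$ be a sum of uniformly bounded martingale differences with total conditional variance at most $(v+o(1))\mu$. Then $\Pr[Z\ge uL\mu]\le n^{-u^2/v+o(1)}$. Equality holds for independent summands with total variance $(v+o(1))\mu$.

**Selection.** Give each sample the key $W+U$, with independent $U$ uniform in $[0,1]$. MIMIC selects the $\mu$ smallest keys. Let $\tau$ be the next key. Given $\tau$, the rows of $S_t$, in random order, are independent with law

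$$Q_t(x)=P_t(x)\,g(W(x))/a,\qquad g(w)=\min\{1,\max\{0,\tau-w\}\}.$$

The normalizer $a$ is the $(\mu+1)$-st order statistic of $\lambda$ uniform variables, so w.o.p. $a=\alpha+o(1)$. The *past* of iteration $t$ includes $\tau$.

**Noise.** For a function $F$ determined by the past, let $\xi_t(F)$ be its mean over $S_t$ minus $\mathrm E_{Q_t}F$. Suppose that such functions are bounded by $u\in[1,n]$ in $k$ consecutive iterations. By Azuma's inequality, w.o.p. their noise terms sum to

$$O(uL\sqrt k). \tag{1}$$

We use this for polynomially many sequences of functions, simultaneously for all time intervals and all dyadic $u$. In martingale arguments, we tacitly stop the process when a statement that holds w.o.p. first fails.

**Entropies.** Let $\hat b_i$ and $\hat v_{ik}$ be the empirical means and covariances in $S_t$. W.o.p., $\hat v_{ik}$ equals $\mathrm{Cov}_{Q_t}(x_i,x_k)$ plus a noise term plus $O(L^2)$. If $\hat b_i,\hat b_k,\hat v_{ik}=o(1)$, Taylor expansion gives

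$$\ln2-h(k)=(1+o(1))\,\hat b_k^2/2,\qquad I(i;k)=(1+o(1))\,\hat v_{ik}^2/2. \tag{2}$$

In general, $I(i;k)\ge\hat v_{ik}^2/2$ by Pinsker's inequality.

### 4.2 One Round of Selection

Let $P$ be a Markov chain along a permutation. Its *edges* are the pairs of adjacent positions, and an edge is *spurious* if it joins different blocks. Let

$$b_i=\mathrm E_Px_i,\qquad q_j=P(y_j=-1),\qquad \sigma^2=\sum_jq_j(1-q_j).$$

With standardized bits $\tilde x_i$ and correlations $\rho_{ik}$, we have

$$P(x)=\prod_iP(x_i)\prod_{\text{edges }\{i,k\}}(1+\rho_{ik}\tilde x_i\tilde x_k). \tag{3}$$

Conversely, every such product with nonnegative factors is a Markov chain with the same one-bit marginals. To *cut* an edge means to set its $\rho_{ik}$ to $0$.

The covariance of two positions is the covariance of any one edge between them times the regression slopes of the other edges between them, directed away from that edge. All slopes are at most $1$ in absolute value. On the edge of a linked block, the slope is $1-P(y_j=-1\mid x_i=1)-P(y_j=-1\mid x_i=-1)$, so its absolute value is at most $1-\min\{q_j,1-q_j\}$.

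The *imbalance* $\varepsilon$ of $P$ is the maximum of all $|b_i|$ and all $|\mathrm{Cov}(x_i,x_k)|$ with $i,k$ in different blocks. It is attained by a mean or by a spurious edge. In this subsection, we assume $\varepsilon\le n^{-\Omega(1)}$ and $\sigma\ge\frac12$.

Positions separated by $d$ spurious edges have a correlation of absolute value at most $(2\varepsilon)^d$. This has three consequences.

- An unlinked block has $\mathrm E_Py_j=O(\varepsilon^2)$.
- The covariance matrix of $x$ has bounded absolute row sums.
- If the positions of one block are separated from those of another by at least $d\ge1$ spurious edges, the two blocks are independent up to a factor of $1+O((2\varepsilon)^d)$. To see this, apply (3) to their four positions.

**Lemma 5.** *Let $R$ arise from $P$ by cutting all spurious edges.*

1. *$P(x)=R(x)e^{\pm O(\varepsilon n)}$ for all $x$, and $\mathrm{Var}_PW=(1+o(1))\sigma^2$.*
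2. *$P(W=w)=O(1/\sigma)$. If $\sigma\to\infty$, then $\sigma P(W=w)-\varphi((w-\mathrm EW)/\sigma)\to0$ uniformly. Both claims remain true if $O(1)$ blocks are omitted from $W$.*
3. *If $\mathrm EW=O(1)$ and $\max_jq_j=o(1)$, then $W$ has total variation distance $o(1)$ from the Poisson law with mean $\mathrm EW$.*

*Proof.* The first claim follows from (3). Summing the third consequence above over $d$ shows that the covariances of $y_j$ with all other $y_l$ have a total absolute value of $O(\varepsilon q_j(1-q_j))$. This gives the variance.

For $\varepsilon=0$, the rest is (F1). Otherwise, write each spurious factor in (3) as

$$(1-3\varepsilon)+3\varepsilon\Big(1+\frac{\rho_{ik}\tilde x_i\tilde x_k}{3\varepsilon}\Big).$$

The last bracket is nonnegative. Hence $P$ is a mixture of chains in which each spurious edge is independently retained with probability $3\varepsilon$ and cut otherwise. Call a block *free* if it touches no retained spurious edge.

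Condition on the retained edges and on the values of the non-free blocks. The free blocks are then independent and distributed as under $R$. Let $M$ and $V$ be the conditional mean and variance of $W$. A block is non-free with probability at most $12\varepsilon$, and this event depends on at most four other such events. Thus $\mathrm EV=(1-O(\varepsilon))\sigma^2$ and $\mathrm{Var}\,V=O(\varepsilon\sigma^2)$.

By Chebyshev's inequality, $V=(1+o(1))\sigma^2$ with probability $1-o(\sigma^{-2})$. Further, $\mathrm{Var}\,M=\mathrm{Var}\,W-\mathrm EV=o(\sigma^2)$. Averaging (F1) yields claim 2. Omitting $O(1)$ blocks changes $M$ and $V$ only by $O(1)$.

In claim 3, all blocks are linked. The expected number of incorrect non-free blocks is $\mathrm EW-\mathrm E\sum_{j\text{ free}}q_j=o(1)$, and (F1) applies to the free blocks. ∎

Let $Q=P\,g(W)/a$ with $a=\alpha+o(1)$. We show that spurious edges disturb the selection of a block only in second order.

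**Lemma 6.** *Let $J$ consist of one or two blocks. There is a nonincreasing function $H$ such that every assignment $\omega$ to $J$ with $w$ incorrect blocks satisfies*

$$Q(\omega)=P(\omega)\big(H(w)+O(\varepsilon^2/\sigma)\big).$$

*Consecutive values of $H$ differ by $O(1/\sigma)$, and by $(\iota+o(1))/\sigma$ if $\sigma\to\infty$.*

*Proof.* For a set $A$ of $O(1)$ blocks, let $R_A$ arise from $P$ by cutting the spurious edges that touch $A$. Let $W_A$ count the incorrect blocks outside $A$. Note that $R_A=(1+O(\varepsilon))P$ pointwise.

For an integer $w$, the difference $g(w+W_A)-g(w+1+W_A)$ is a convex combination of the indicators of two values of $W_A$ next to $\tau-w$. By Lemma 5, its mean under $R_A$ is $O(1/\sigma)$. If $\sigma\to\infty$, then $(\tau-\mathrm EW)/\sigma\to\Phi^{-1}(\alpha)$, and for $w=O(1)$ this mean is $(\alpha\iota+o(1))/\sigma$. So $H(w)=\mathrm E_{R_J}[g(w+W_J)]/a$ has the claimed differences.

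Let $A\subseteq A'$, and let $\omega$ be an assignment to $A'$. Let $\Psi$ be the product of the factors of $R_A$ that are cut in $R_{A'}$, with $\omega$ substituted. Under $R_{A'}$, the blocks in $A'$ are independent of the rest. Writing $G=g(w+W_{A'})$, we get

$$\mathrm E_{R_A}[G\mid\omega]-\mathrm E_{R_{A'}}[G]=\frac{\mathrm{Cov}_{R_{A'}}(\Psi,G)}{\mathrm E_{R_{A'}}\Psi}. \tag{4}$$

Let $\Lambda_k$ be the largest absolute value of (4) over all choices with $|A'|\le k$. The function $\Psi=1+O(\varepsilon)$ depends on at most $4k$ further blocks. The conditional mean of $G$ given these blocks varies by $O(1/\sigma+\Lambda_{5k})$. Hence

$$\Lambda_k=O\big(\varepsilon(1/\sigma+\Lambda_{5k})\big).$$

Since $\Lambda_k\le1$ and $\varepsilon\le n^{-\Omega(1)}$, iterating a constant number of times gives $\Lambda_k=O(\varepsilon/\sigma)$ for each constant $k$.

Now take $A=\emptyset$ and $A'=J$. Then $\Psi$ is the sum of a constant, $O(1)$ terms of the form $O(\varepsilon)x_k$, and a remainder $O(\varepsilon^2)$. By the argument above, the remainder has covariance $O(\varepsilon^2/\sigma)$ with $G$.

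Let $k$ lie in block $l$. Given this block, the mean of $G$ is, up to $O(\varepsilon/\sigma)$, an affine function of $y_l$ with slope $O(1/\sigma)$. As $\mathrm{Cov}(x_k,y_l)=b_{k^*}-b_k\mathrm Ey_l=O(\varepsilon)$, we get $\mathrm{Cov}(x_k,G)=O(\varepsilon/\sigma)$. So (4) is $O(\varepsilon^2/\sigma)$. The claim follows from $Q(\omega)=P(\omega)\mathrm E_P[G\mid\omega]/a$. ∎

Summing over $\omega$ shows that $H$ has mean $1+O(\varepsilon^2/\sigma)$ under $P$. In particular, $H=1+O(1/\sigma)$. Also, $\mathrm E_P[x_i\mathbb 1\{x_ix_{i^*}=\pm1\}]=(b_i\pm b_{i^*})/2$, and any two blocks are independent up to a factor of $1+O(\varepsilon)$. We obtain

$$\mathrm E_Qx_i-b_i=O\big((|b_i|+|b_{i^*}|+\varepsilon^2)/\sigma\big), \tag{5}$$

$$\mathrm{Cov}_Q(x_i,x_k)-\mathrm{Cov}_P(x_i,x_k)=O(\varepsilon/\sigma)\quad\text{for }k\notin\{i,i^*\}, \tag{6}$$

$$Q(y_j=-1)=q_j-(\iota+o(1))\,q_j(1-q_j)/\sigma\quad\text{if }\sigma\to\infty\text{ and }q_j\le\tfrac23. \tag{7}$$

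For any $\sigma\ge\frac12$, we have $Q(y_j=-1)\le q_j+O(\varepsilon^2/\sigma)$. Moreover, the laws of two blocks under $P$ and $Q$ have total variation distance

$$O\big((\max\nolimits_jq_j+\varepsilon^2)/\sigma\big). \tag{8}$$

### 4.3 Spurious Dependencies Stay Weak

We add the index $t$ to the quantities of $P_t$. Let $B_t=\sum_{s<t}\iota/\sigma_s$. For a small constant $c>0$, let $t^*$ be the first time with $B_t\ge c\ln n$. As $\sigma_t\le\sqrt m/2$, we have $t^*=O(\sqrt n\ln n)$. The following lemma holds regardless of which permutations MIMIC chooses.

**Lemma 7.** *There is a constant $C$ such that, for all sufficiently small $c$, w.o.p. the following hold for all $t\le t^*$.*

1. *The borders have not altered any probability.*
2. *If block $j$ is unlinked at time $s\le t$ and linked at the times $s+1,\dots,t$, then*
$$\ln\frac{1-q_{j,t}}{q_{j,t}}=(1+o(1))(B_t-B_s)+O\big(L\sqrt t\,e^{CB_t}\big).$$
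3. *$\varepsilon_t\le CL\sqrt t\,e^{CB_t}$.*

*In particular, $\varepsilon_t\le n^{-1/4+O(c)}\le n^{-1/5}$ and $\sigma_t\ge n^{1/2-O(c)}$.*

*Proof.* We use induction on $t$. Let $\eta=e^{-2B_t}/3$. Before time $t$, all $q_j$ lie in $[\eta,0.6]$ by claim 2. The two-bit frequencies in $S_{t-1}$ differ from the probabilities under $P_{t-1}$ by $O(L+1/\sigma_{t-1})$. This gives claim 1. Hence $P_t$ agrees with $S_{t-1}$ on all positions and all edges of $\pi_t$, and $\varepsilon_t\le2\varepsilon_{t-1}+O(L)$.

In claim 2, the left side is $O(\varepsilon_s^2)$ at time $s$. By (7) and Taylor expansion, iteration $r\in[s,t-1]$ adds

$$\frac{\iota+o(1)}{\sigma_r}-\frac{\xi_r(\mathbb 1\{y_j=-1\})}{q_{j,r}(1-q_{j,r})}+O(L^2/\eta^2).$$

By (1), and since $L\sqrt t/\eta=o(1)$, the last two terms sum to $O(L\sqrt t/\eta)$.

For claim 3, let $C_1$ be a large constant and $E_s=C_1L\sqrt t\,e^{C_1B_s}/\eta$. We show $\varepsilon_s\le E_s$ by induction on $s\le t$.

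Let $\{i,k\}$ be a spurious edge at time $s$. Let $r<s$ be the last time at which it was not an edge, or $r=0$ if there is no such time. If $r>0$, the path between $i$ and $k$ at time $r$ contains a spurious edge and at least one further edge. The slope of the latter is at most $1-\eta$ in absolute value. So in either case, $|\mathrm{Cov}_{P_r}(x_i,x_k)|\le(1-\eta)E_r$.

From then on, this covariance is copied from the selected population in each iteration. By (1) and (6),

$$|\mathrm{Cov}_{P_s}(x_i,x_k)|\le(1-\eta)E_r+O(L\sqrt t)+\sum_{u=r}^{s-1}O(E_u/\sigma_u)\le(1-\eta)E_r+\eta E_0+(E_s-E_r)\le E_s.$$

The same estimate with $r=0$ and (5) bounds the means. ∎

### 4.4 Large Populations

**Lemma 8.** *A fixed block is linked at all times $1,\dots,t^*$ with probability $1-o(1)$ if $\kappa>1$, and with probability $1-o(1/n)$ if $\kappa>4$.*

*Proof.* Fix a small $\delta>0$, and suppose that the block is linked at the times $1,\dots,t$. By (2), it is linked at time $t+1$ if both of its positions $i$ satisfy

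$$\hat v_{ii^*}>(1+\delta)\sqrt{\hat b_k^2+\hat v_{ik}^2}\quad\text{for all }k\notin\{i,i^*\}. \tag{9}$$

We apply Lemma 7. If $B_t>1$, the left side of (9) is $\Omega(1)$ and the right side is $o(1)$. If $B_t\le1$, the left side is at least $B_t/3-O(L\sqrt{t+1})$ and the right side is $O(L\sqrt{t+1})$. Since $B_t\ge2Lt$, inequality (9) holds once $t$ exceeds a constant.

Now let $t=O(1)$. Then $\sigma_t=(1+o(1))\sqrt m/2$. By (7), each round of selection raises the mean of $x_ix_{i^*}$ by $(\sqrt\kappa+o(1))L$. All edges have correlation $O(L)$, so non-edges have covariance $O(L^2)$. Hence, for some $r\le t$ and up to errors of $o(L)$,

$$\hat v_{ii^*}=(t+1)\sqrt\kappa L+Z_0,\qquad \hat b_k=\sum_{u=0}^t\xi_u(x_k),\qquad \hat v_{ik}=\sum_{u=r}^t\xi_u(x_ix_k),$$

where $Z_0=\sum_{u=0}^t\xi_u(x_ix_{i^*})$.

Take $\lceil\ln n\rceil$ evenly spaced unit vectors in the plane. Let $Z$ be the inner product of one of them with the pair of sums given for $\hat b_k$ and $\hat v_{ik}$. If (9) fails, then one of the $n^{1+o(1)}$ choices of $i$, $k$, $r$, and the unit vector satisfies

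$$(1+\delta)Z-Z_0\ge(t+1)\sqrt\kappa L-o(L).$$

Under each $Q_u$, the variables $x_ix_{i^*}$, $x_k$, and $x_ix_k$ have variances $1+o(1)$ and covariances $o(1)$. By (F2), each choice has probability at most $n^{-\kappa/(1+(1+\delta)^2)+o(1)}$. This is $n^{-2-\Omega(1)}$ if $\kappa>4$ and $\delta$ is small.

If only $\kappa>1$, we use that $Z_0=o(L)$ w.h.p. By (F2), the event $(1+\delta)Z\ge(t+1)\sqrt\kappa L-o(L)$ has probability at most $n^{-\kappa/(1+\delta)^2+o(1)}=n^{-1-\Omega(1)}$. A union bound finishes both cases. ∎

*Proof of Theorem 2.* By Lemma 8 and Markov's inequality, w.h.p. all but $o(n)$ blocks are linked at all times $1,\dots,t^*$. While $B_t=O(1)$, Lemma 7 gives $\mathrm E_{P_t}y_j=\tanh(B_t/2)+o(1)$ for these blocks. Thus

$$\sigma_t=(1+o(1))\frac{\sqrt m}{2\cosh(B_t/2)}.$$

The function $B\mapsto\arcsin\tanh(B/2)$ has derivative $1/(2\cosh(B/2))$. So $\arcsin\tanh(B_t/2)$ grows by $(1+o(1))\iota/\sqrt m$ per iteration, which proves the first claim.

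By Lemma 7, the other $o(n)$ blocks have $\mathrm E_{P_t}y_j\in[-o(1),\sin s+o(1)]$. Each of their four values therefore has probability $\Theta(1)$. The blocks are independent under $R$, so Lemma 5(1) gives the formula. ∎

*Proof of Theorem 1.* We divide the run into three phases.

*Up to time $t^*$.* By Lemma 8, w.h.p. all permutations are correct. Lemma 7 gives $q_{j,t}\le2e^{-B_t/2}$. Hence at most $1+O(\sqrt n\,e^{-k/4})$ iterations have $B_t\in[k,k+1)$. We sum this over all $k$ above an arbitrarily large constant and use the previous proof for smaller $k$. This yields $t^*=(\frac\pi2+o(1))\sqrt m/\iota$.

For each constant $s<\frac\pi2$ and all $t\le s\sqrt m/\iota$, Lemma 5(1) gives $P_t(W=0)=e^{-\Omega(n)}$. This proves the lower bound on $T$.

*Reaching the optima.* Let $w_t=\mathrm E_{P_t}W$, and let $t_2$ be the first $t\ge t^*$ with $w_t<1$. We show inductively that, for $t^*\le t\le t_2$,

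$$\pi_t\text{ is correct},\qquad\max_jq_{j,t}\le n^{-c/5},\qquad\varepsilon_t\le n^{-c/6}. \tag{10}$$

Assume (10). Then $\sigma_t^2=(1-o(1))w_t$, and $w_t\ge\frac12$ because of the borders. By (8) and (9), $\pi_{t+1}$ is correct.

The borders only raise the conditional error probabilities inside blocks, each by at most $1/n$. Every second edge has slope $o(1)$. So the marginals of $P_{t+1}$ on positions and edges are within $O(1/n)$ of those of $S_t$. If $\hat W$ is the mean of $W$ over $S_t$, it follows that

$$w_{t+1}\le(1+O(1/n))\hat W+m/n=\hat W+\tfrac12+o(1).$$

We have $\mathrm{Var}_{Q_t}W\le\mathrm{Var}_{P_t}(W)/a=O(\sigma_t^2)$. By Chebyshev's inequality, $\hat W\le\mathrm E_{Q_t}W+\sigma_tn^{-1/5}$ fails with probability $O(n^{-3/5})$. So w.h.p. it holds in each of the first $\sqrt n$ iterations of this phase.

Since $Q_t$ is the best $a$-fraction of $P_t$ and $a\le\frac12$, a median $M$ of $W$ satisfies

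$$\mathrm E_{Q_t}W\le w_t-\mathrm E_{P_t}|W-M|.$$

By Lemma 5(2), the last term is $\Omega(\sigma_t)$ once $w_t$ exceeds a constant. For $1\le w_t=O(1)$, it is at least $1-1/e-o(1)>0.6$. This follows from Lemma 5(3), as a Poisson law with mean at least $1$ has no atom larger than $1/e$. In both cases, $w_{t+1}\le w_t-\Omega(\sqrt{w_t})$.

Thus $\sqrt{w_t}$ drops by at least a constant per iteration. As $w_{t^*}\le n^{1-c/2}$, the phase has $O(n^{1/2-c/4})$ iterations, and the sum of $1/\sigma_t$ over it is $O(\ln n)$. Per iteration, $\max_jq_j$ grows by $O(L+\varepsilon_t^2/\sigma_t)$, and $\varepsilon_t$ grows by $O(L)$ plus the bound (8). Since $L=O(n^{-1/2})$, these two quantities remain $O(n^{-c/4})$ and $O(n^{-c/5}\ln n)$, respectively. This closes the induction. It also shows that the empirical imbalance of $S_{t_2}$ is at most $n^{-c/6}$.

By Lemma 5(3), $P_{t_2}(W=0)\ge1/e-o(1)>a$. Hence $\tau<1$, and $S_{t_2}$ consists of optima. This proves claim 1.

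*After time $t_2$.* Suppose that $S_{t-1}$ consists of optima and has empirical imbalance $\hat\varepsilon\le2n^{-c/6}$. Then $\pi_t$ is correct. All conditional error probabilities inside blocks equal $1/n$, and all other probabilities are $\frac12+O(\hat\varepsilon)$. So $P_t$ is as in claim 3.

As $(1-\frac1n)^m>a$, we have $Q_t=P_t(\,\cdot\mid W=0)$. This is exactly the chain fitted to $S_{t-1}$ without borders. It reproduces the means of $S_{t-1}$ and the covariances of adjacent blocks. All other covariances between blocks are at most $2\hat\varepsilon^2\le n^{-c/6}$ in absolute value.

We trace each covariance back to $S_{t_2}$ or to the last time at which the two blocks were not adjacent. By (1), the imbalance of $S_t$ is at most $n^{-c/6}+O(L\sqrt t+L^2t)$. For $t\le n^{0.9}$, this is at most $2n^{-c/6}$. Claim 3 follows by induction.

Finally, in all three phases, every string has probability at most $2^{-m}e^{o(n)}$. A union bound over all pairs of samples completes claim 2. ∎

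### 4.5 Small Populations

We first show that many columns almost certainly produce a large chance correlation.

**Lemma 9.** *Let $0<\kappa_2<\kappa_3$ be constants. Let $z_1,\dots,z_N\in\{\pm1\}^\mu$, with $N=n^{\kappa_3+o(1)}$, have pairwise inner products $o(\mu)$. Let $Y\in\{\pm1\}^\mu$ have independent entries and mean vector $e$, where $|e|^2=o(\mu)$ and $\langle e,z_k\rangle=o(L\mu)$ for all $k$. Then $\max_k\langle Y,z_k\rangle\ge\sqrt{\kappa_2}L\mu$ with probability $1-n^{-\Omega(1)}$. The exponent depends only on $\kappa_2$ and $\kappa_3$.*

*Proof.* Let $Z_k=\langle Y-e,z_k\rangle$ and $M=\max_kZ_k$. By (F2), each event $Z_k\ge\sqrt{\kappa_3}L\mu$ has probability $n^{-\kappa_3+o(1)}$. The sum $Z_k+Z_l$ has variance at most $(2+o(1))\mu$. So two such events occur together with probability at most $n^{-2\kappa_3+o(1)}$. The second-moment method gives $\Pr[M\ge\sqrt{\kappa_3}L\mu]\ge n^{-o(1)}$.

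McDiarmid's inequality gives $\Pr[|M-\mathrm EM|\ge sL\mu]\le2n^{-s^2}$. Hence $\mathrm EM\ge(\sqrt{\kappa_3}-o(1))L\mu$. A second application proves the claim. ∎

To handle the adaptivity of the greedy construction, we use two observations.

First, we break its ties by independent uniform priorities, one for each step and position. If we delete columns from $S_t$, the construction is then unchanged until the step in which it would have picked a deleted column.

Second, given the past and all other columns, column $i$ has independent entries. Their means are $e_\ell=\mathrm E_{Q_t}[x_i\mid\text{rest of row }\ell]$. Flipping $x_i$ in a selected row can change $g(W)$ only if $\tau-2<W<\tau$, which has probability $O(1/\sigma_t)$. So if $t\le t^*$ and the block of $i$ has $\mathrm E_{P_t}y_j=o(1)$, then (3) gives

$$\mathrm E_{Q_t}[e_\ell^2]=o(1),\quad\text{and thus w.o.p. }|e|^2=o(\mu). \tag{11}$$

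Let $\kappa<1$ and $\nu=\min\{1-\kappa,\frac12\}$. We choose constants $\delta$, $\gamma$, and $c$ in this order, each sufficiently small. Put $t_1=\lfloor n^{\nu-\delta}\rfloor$ and $K=\lceil4/\gamma\rceil$.

For a block $\{i,i^*\}$, let $X_t=\sqrt\mu\,(b_{i,t},b_{i^*,t})\in\mathbb R^2$. At time $t$, the block is

- *central* if $|X_t|<n^\gamma$, and
- *loose* if it has not yet been linked at $K$ consecutive times.

An unlinked block has $\mathrm Ey_j=O(\varepsilon_t^2)$, and each linked iteration changes this by $O(L+1/\sigma_t)$. Thus a block that is loose at a time $t\le t^*$ satisfies

$$|\mathrm E_{P_t}y_j|,\ |\mathrm E_{Q_t}y_j|,\ |\hat v_{ii^*}|\le n^{-1/2+O(c)}. \tag{12}$$

The next two lemmas bound the probability of a link, conditional on the past. Each of them exempts a few *marked* blocks, which may depend on the outcome of the iteration.

**Lemma 10.** *There is a $c_1>0$, depending only on $\kappa$ and $\delta$, with the following property. In each iteration $t<t_1$, we can mark $O(n^{\kappa+\delta/2+2\gamma})$ blocks such that an unlinked central block is unmarked and becomes linked with probability $O(n^{2\gamma-c_1})$.*

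*Proof.* Let $\kappa_r=\kappa+r\delta/6$ for $r\in\{1,2,3\}$, and let $N=\lceil n^{\kappa_3}\rceil$. By Lemma 7, we have $B_t=o(1)$, $\sigma_t=(1+o(1))\sqrt m/2$, and $\varepsilon_t^2=O(L^2t_1)=o(L)$. W.o.p., all pairs of columns have inner product $o(\mu)$.

We sort the positions $k$ with $|\hat b_k|\le2n^\gamma/\sqrt\mu$ by $h(k)$ into fixed bins of width $(\kappa_2-\kappa_1)L^2/4$. By (2), there are $O(n^{2\gamma})$ bins. In each bin, we mark the blocks of the $N$ positions that come last in $\pi_{t+1}$, or of all positions if there are fewer.

Consider an unlinked central block. W.o.p., both of its positions lie in bins. By (7), $\hat v_{ii^*}=\sqrt\kappa L+\xi_t(x_ix_{i^*})+o(L)$. So $|\hat v_{ii^*}|\le\sqrt{\kappa_1}L$ with probability $1-n^{-\Omega(1)}$.

Let $i$ be either position of the block, and run the construction without column $i$. From each bin with at least $N$ positions, take the last $N$. Discard $i^*$ and the $O(1)$ positions separated from $i$ by fewer than two spurious edges at time $t$. We call the others the *rivals* in this bin. They do not depend on column $i$.

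Every position $k$ that would not be discarded satisfies $\mathrm E_{Q_t}[x_ix_k]=O(\varepsilon_t^2+\varepsilon_t/\sigma_t)=o(L)$. The inner product of $e$ with column $k$ is a sum of independent terms with this mean and, by (11), with variance $o(1)$. By Bernstein's inequality, w.o.p. it is $o(L\mu)$ for all such $k$.

We condition on the other columns and apply Lemma 9 to each bin. With probability $1-O(n^{2\gamma-c_1})$, each set of rivals contains a $k$ with $\hat v_{ik}\ge(\sqrt{\kappa_2}-o(1))L$.

Suppose that these events occur, that $i^*$ directly follows $i$, and that the block is unmarked. When $i$ is picked, more than $N$ positions remain in the bin of $i^*$. So all of its rivals remain. By (2), one of them satisfies

$$h(k\mid i)\le h(i^*)+\frac{\kappa_2-\kappa_1}4L^2-\frac{\kappa_2-o(1)}2L^2<h(i^*)-\frac{\kappa_1+o(1)}2L^2\le h(i^*\mid i).$$

This contradicts the greedy choice. ∎

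**Lemma 11.** *In each iteration $t<t^*$, we can mark $O(n^{1/3})$ blocks such that a loose block with $|X_t|\ge n^\gamma/2$ is unmarked and linked at time $t+1$ with probability $O(n^{-\gamma/2})$.*

*Proof.* We express each entropy as a *score* $\sqrt\mu\,b$, where $b\in[0,1]$ is the mean of a $\pm1$-variable with that entropy. Let $u(k)=\sqrt\mu|\hat b_k|$ and $u(k\mid i)\ge u(k)$ be the scores of $h(k)$ and $h(k\mid i)$. The construction always picks a largest score.

The entropy has derivative $-\operatorname{artanh}b\le-b$ in $b$. So (12) and (2) give

$$u(i^*\mid i)^2-u(i^*)^2\le2\mu I(i;i^*)\le n^{O(c)}. \tag{13}$$

Let $\Theta_s$ be the least winning score in the first $s$ steps, and let $d=n^{-\gamma/2}$. We mark the block picked in step $s+1$ whenever $\Theta_{s+1}<\Theta_s-d$. As $0\le\Theta_s\le\Theta_1\le n^{1/4+O(c)}$, this marks $O(n^{1/3})$ blocks. We also mark the block of the last position with $u(k)\ge n^\gamma/3$.

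Suppose that our block is unmarked, that $i$ is picked in step $s$, and that $i^*$ follows. W.o.p., $\max\{u(i),u(i^*)\}\ge n^\gamma/3$. If $u(i^*)<n^\gamma/4$, then $u(i^*\mid i)<n^\gamma/3$ by (13). Then $i$ is the last position with $u(k)\ge n^\gamma/3$, and the block would be marked.

So $u(i^*)\ge n^\gamma/4$, and (13) gives $u(i^*\mid i)\le u(i^*)+d$. Since the block is unmarked, $u(i^*\mid i)\ge\Theta_s-d$. Since $i^*$ was not picked earlier, $u(i^*)\le\Theta_s$. Hence

$$u(i^*)\in[\Theta_s-2d,\Theta_s].$$

Here $s$ and $\Theta_s$ can be read off the construction without column $i^*$. Given the other columns, the sum of column $i^*$ has variance $(1-o(1))\mu$, by (11). By (F1), $u(i^*)$ lies in the given interval with probability $O(d)$. ∎

It remains to show that many blocks do not return to the center. Let

$$\varrho(X)^2=n^{2\gamma}+|X|^2,\qquad f(X)=\big(\ln\varrho(X)^2\big)^2.$$

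**Lemma 12.** *Let $t<t^*$, and condition on the past. A loose block satisfies*

$$\mathrm E[f(X_{t+1})-f(X_t)]\ge\varrho(X_t)^{-2}-O(\ln(n)/\sigma_t).$$

*The sum of $f(X_{t+1})$ over any given set of blocks has variance $O(n)$.*

*Proof.* Let $\varrho=\varrho(X_t)$. By (5) and $\sqrt\mu\,\varepsilon_t^2\le n^{O(c)}\le\varrho$, the step $X_{t+1}-X_t$ has mean $O(\varrho/\sigma_t)$. By (12), its matrix of second moments is the identity up to $O(n^{-1/3})$. Its third absolute moment is $O(1)$, and w.o.p. its length is $O(\sqrt{\ln n})$.

The derivatives of $f$ of order $k\in\{1,2,3\}$ are $O(\varrho^{-k}\ln n)$. The Laplacian of $f$ is

$$\frac{8|X|^2+8n^{2\gamma}\ln\varrho^2}{\varrho^4}\ge\frac8{\varrho^2}.$$

By Taylor expansion, the expected change is at least $(4-o(1))\varrho^{-2}-O(\ln(n)/\sigma_t)$.

For the variance, replace one row $x$ of $S_t$ by an independent copy $x'$. The first two derivatives of $f$ are bounded. So the sum changes by $\langle z,x-x'\rangle/\sqrt\mu+O(n/\mu)$, where $z$ depends only on the other rows and $|z|^2=O(n)$. Further, $\mathrm{Var}_{Q_t}\langle z,x\rangle\le\mathrm{Var}_{P_t}\langle z,x\rangle/a=O(n)$. The Efron–Stein inequality bounds the variance by $O(n+n^2/\mu)=O(n)$. ∎

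*Proof of Theorem 3.* We sum Lemma 12 over the times before $t^*$ at which a fixed block is loose. Since $f=O(\ln^2n)$ and $\sum_{t<t^*}1/\sigma_t=O(c\ln n)$, the sum of $\varrho(X_t)^{-2}$ over these times has mean $O(\ln^2n)$. So the expected number of times at which the block is both loose and central is $O(n^{2\gamma}\ln^2n)$.

We *stop* each block at the first time $t\ge t_1$ at which it is central or not loose, and at $t^*$ at the latest.

*Almost all blocks are loose when stopped.* The total number of marked blocks is $O(t_1n^{\kappa+\delta/2+2\gamma}+t^*n^{1/3})=o(n)$. Suppose that a block is never marked and is not loose when stopped. Let its first run of $K$ links occupy the times $r+1,\dots,r+K$.

If the block is central at time $r$, then $r<t_1$. By Lemma 10 and the bound above, this case has probability $O(n^{4\gamma-c_1}\ln^2n)=o(1)$.

Otherwise, w.o.p. $|X_t|\ge n^\gamma/2$ throughout the run. By Lemma 11 and a union bound over $r$, this case has probability $O(\sqrt n\ln n\cdot n^{-K\gamma/2})=o(1)$.

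By Markov's inequality, w.h.p. only $o(n)$ blocks are not loose when stopped.

*Many blocks are not central when stopped.* Up to time $t_1$, a coordinate of $X_t$ is a martingale with step variance $1-o(1)$ plus a drift. By (5), the total drift is $O(t_1\sqrt{t_1\ln(n)/n})=o(\sqrt{t_1})$. The martingale central limit theorem [7], applied row by row, shows that $|X_{t_1}|\ge\sqrt{t_1}/\ln n$ with probability $1-o(1)$. So w.h.p. the average of $f(X_{t_1})$ over all blocks is at least $((\nu-\delta)^2-o(1))\ln^2n$.

By Lemma 12, the predictable change of the stopped average is at least $-O(c\ln^2n)$, and its martingale part has variance $o(1)$. So w.h.p. its final value is at least $((\nu-\delta)^2-O(c))\ln^2n$.

A central block has $f\le(2\gamma+o(1))^2\ln^2n$. By Lemma 7, every block has $f\le(\frac12+O(c))^2\ln^2n$. Let $p$ be the fraction of blocks that are loose and not central when stopped. Then

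$$p\big(\tfrac12+O(c)\big)^2+4\gamma^2+o(1)\ge(\nu-\delta)^2-O(c).$$

Thus $p\ge4\nu^2-O(\delta)$, where $4\nu^2=\min\{1,4(1-\kappa)^2\}$.

These blocks are stopped only at $t^*$. By (12), they have $\mathrm E_{P_t}y_j=o(1)$ for all $t\le t^*$. Hence $\sigma_t=\Omega(\sqrt n)$ throughout, and $t^*=\Omega(\sqrt n\ln n)$. By Lemma 5(1), $P_t(W=0)\le2^{-pm}e^{o(n)}$ for all $t\le t^*$, so w.h.p. $T\ge t^*$. Rescaling $\delta$ finishes the proof. ∎

### 4.6 The Threshold for a Correct Permutation

*Proof of Theorem 4.* For $\kappa<1$, the claim follows from Lemma 10 with $t=0$. Let $1\le\kappa<4$. Choose $0<\kappa_1<\kappa_2<\kappa_3<1$ such that

$$\beta=1-(\sqrt\kappa-\sqrt{\kappa_1})^2>0,$$

and let $N=\lceil n^{\kappa_3}\rceil$. Let $Y_j\in\{\pm1\}^\mu$ list the values of $y_j$ in $S_0$. As $P_0$ is uniform, each single column of block $j$ is uniform and independent of $Y_j$ together with all other blocks.

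Call block $j$ *weak* if the average of $Y_j$ lies in $[-\sqrt{\kappa_1}L,\sqrt{\kappa_1}L]$. By (7), $\mathrm E_{Q_0}y_j=(\sqrt\kappa+o(1))L$. By (F2), w.h.p. no average lies below this interval.

*There are many weak blocks.* Condition on the fitness of every row. The entries of $Y_j$ are then independent. W.h.p., their means are $o(1)$ and average to $(\sqrt\kappa+o(1))L$. By (F2), the average of $Y_j$ is at most $\sqrt{\kappa_1}L$ with probability $n^{\beta-1+o(1)}$.

The incorrect blocks of each row form a uniformly random set of given size. Such indicators are negatively associated [8], so these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. there are at least $n^{\beta-o(1)}$ weak blocks.

*Few weak blocks are linked.* Fix $j$, and let $\mathcal G$ consist of the columns and priorities of all other blocks. Given $\mathcal G$, the entries of $Y_j$ are independent. Their means $\rho_\ell$ are nonnegative, because $g$ is nonincreasing. By Bernstein's inequality, w.o.p. $\sum_\ell\rho_\ell=(\sqrt\kappa+o(1))L\mu$. In this case, (F2) gives

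$$\Pr[j\text{ is weak}\mid\mathcal G]\le n^{\beta-1+o(1)}.$$

Run the construction without block $j$, and call its last $N$ positions the *rivals*. Let $F(z)$ be the probability, over its own priorities, that an additional column $z$ loses in each of the first $n-2-N$ steps. Let $p$ be the mean of $F(z)$ for uniform $z$. By Fourier expansion on $\{\pm1\}^\mu$, both columns of block $j$ lose in all of these steps with conditional probability

$$\sum_{A\subseteq[\mu]}\hat F(A)^2\prod_{\ell\in A}\rho_\ell\ \ge\ p^2.$$

If both lose, the block lies within the last $N+2$ positions of $\pi_1$. By symmetry among the blocks, this has probability at most $(N+2)/n$. Hence $\mathrm Ep\le\sqrt{(N+2)/n}=n^{-\Omega(1)}$.

Now condition on $\mathcal G$ and on a weak $Y_j$. By (2), the block can be linked only if one of the following occurs.

- Its first column loses in all of the first $n-2-N$ steps. Otherwise, the block is entered while all rivals remain.
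- One of its positions $i$ has $\hat b_i^2>(\kappa_2-\kappa_1)L^2/2$.
- One of its positions $i$ has no rival $k$ with $\hat v_{ik}\ge(\sqrt{\kappa_2}-o(1))L$.

The first event has probability $p$. The other two have probability $n^{-\Omega(1)}$, by (F2) and Lemma 9; the rivals are nearly orthogonal w.o.p. So the expected number of weak linked blocks is $n^{\beta-\Omega(1)}$. By Markov's inequality, w.h.p. some weak block is unlinked. ∎

## 5 Conclusion

We proved that MIMIC, with the parameters of Doerr and Krejca, optimizes EBOM in $\Theta(n^{3/2}\log n)$ evaluations. Its model then samples optima as often as the ideal model does, and it matches the ideal probability of every optimum to first order in the exponent. Learning almost all blocks in $O(\sqrt n)$ iterations has a sharp threshold at $\mu=n\ln(n)/\iota^2$. Learning a correct permutation in every iteration has a sharp threshold at four times this value.

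Two questions remain open. For $1<\kappa\le4$, we follow the run until an arbitrarily small constant fraction of the blocks is incorrect, but not to an optimum. For $\kappa<1$, our analysis ends after $\Theta(\sqrt n\log n)$ iterations. We expect that MIMIC then solves the missed blocks as a univariate EDA would, by fixing their values, and thereby loses almost all optima. A proof would require a version of Lemma 7 for frequencies far from $\frac12$.
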